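# HÖLDER STABILITY FOR KARUSH–KUHN–TUCKER SYSTEMS WITH DIRECTION-DEPENDENT LAGRANGE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study solutions of a smooth Karush–Kuhn–Tucker system that stay within $O(t^{1/2})$ of a degenerate primal solution under a perturbation of size $t$. Izmailov proved their existence near a fixed strictly complementary multiplier under 2-regularity. Treating the multiplier as an unknown, we prove existence and local uniqueness under a weaker regularity condition and a sign condition. The regularity condition is automatic for almost every direction of canonical perturbation, without constraint qualifications, strict complementarity or second-order assumptions. For these directions and for optimization problems, an explicit polynomial system yields a finite and complete list of the solutions with primal deviation $O(t^{1/2})$ and bounded multipliers. For optimization problems and strictly complementary multipliers, the regularity condition is necessary and sufficient, in every direction, for the rescaled solution to converge, be locally unique, and be uniformly Lipschitz in the canonical direction.

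**Key words:** Karush–Kuhn–Tucker system, sensitivity, Hölder stability, critical multipliers, 2-regularity, genericity.

**AMS subject classifications.** 90C31, 49K40

## 1 Introduction

The subject of this paper is the parametric *Karush–Kuhn–Tucker* (KKT) *system* with canonical perturbations,

$$\begin{array}{l}\Phi(\sigma,x)+F_x(\sigma,x)^{\mathrm T}\lambda+G_x(\sigma,x)^{\mathrm T}\mu=a,\quad F(\sigma,x)=b_F,\\ \mu\ge0,\quad G(\sigma,x)\le b_G,\quad\langle\mu,\,G(\sigma,x)-b_G\rangle=0.\end{array}\tag{1.1}$$

The unknowns are $x\in\mathbf R^n$ and $y=(\lambda,\mu)\in\mathbf R^l\times\mathbf R^m=\mathbf R^q$. The parameters are $\sigma\in\mathbf R^s$, $a\in\mathbf R^n$ and $b=(b_F,b_G)\in\mathbf R^q$. Subscripts $x$ and $\sigma$ denote partial derivatives. Throughout, $\Phi$ is of class $C^2$ and $c=(F,G)$ is of class $C^3$. When

$$\Phi=f_x\quad\text{for some } f\in C^3,\tag{1.2}$$

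system (1.1) describes the stationary points of $f(\sigma,x)-\langle a,x\rangle$ under the constraints $F(\sigma,x)=b_F$, $G(\sigma,x)\le b_G$.

The base values of the parameters and of $x$ are zero. Inactive constraints play no role locally, so we remove them and assume that $c(0,0)=0$. Let $\mathcal M\ne\emptyset$ be the set of multipliers of the base solution, and let $A=\{l+1,\dots,q\}$. A multiplier $y$ is *strictly complementary* if $y_i>0$ for all $i\in A$. We consider perturbations

$$(\sigma,a,b)=t(d,e)+\rho(t),\qquad e=(\alpha,\beta)\in\mathbf R^n\times\mathbf R^q,\qquad\rho(t)=o(t),\tag{1.3}$$

as $t\downarrow0$. Solutions of (1.1) with $x=O(t^{1/2})$ and $y=O(1)$ will be called *Hölder solutions*.

Our starting point is Izmailov's theorem [10, Theorem 3.4], which builds on [2, 9]. It takes a strictly complementary $\bar y$ and an arc $(0,\bar y)+t^{1/2}w^1+tw^2$ satisfying the active equations up to $o(t)$. If these equations are 2-regular in the direction $w^1$ (condition (2.9) below), then for every $\rho$ there is a solution $(0,\bar y)+t^{1/2}w^1+o(t^{1/2})$. Later results of this kind cover general equations [12], restricted smoothness [8], constrained equations and complementarity problems [3, 4], and set-valued mappings [11]. They concern a solution that is fixed in advance.

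Fixing the multiplier is a serious restriction. Suppose that (1.2) holds and that the constraint Jacobian has corank at least two. Then, for almost every Hessian of $f$, each strictly complementary multiplier is a limit of Hölder solutions only for a null set of vectors $e$ (Proposition 3.1). Hölder solutions can still exist for an open set of directions, because their limiting multiplier changes with the direction. We therefore make the multiplier an unknown, and obtain three results.

- Theorem 2.1 gives existence and local uniqueness under a regularity condition weaker than 2-regularity, with a sign condition in place of strict complementarity. It contains [10, Theorem 3.4].
- Theorem 3.1 is the main result. For almost every $e$, regularity is automatic and every admissible second-order arc generates a solution. If $\Phi_x(0,0)$ is symmetric, these finitely many solutions are *all* the Hölder solutions.
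- Theorem 4.1 shows that, under (1.2) and strict complementarity, our regularity condition characterizes a strong form of Hölder stability in every direction.

We do not improve the upper estimates of [10]. Where the estimate $x=O(t^{1/2})$ of [10, Theorem 3.3] holds, all nearby solutions are Hölder solutions.

As in [10], we split (1.1) into branches. Introduce a slack $z\in\mathbf R^q$, and put $w=(x,y,z)$,

$$\Psi(\sigma,x,y)=\Phi(\sigma,x)+c_x(\sigma,x)^{\mathrm T}y,\qquad E(\sigma,w)=(\Psi(\sigma,x,y),\;c(\sigma,x)+z).$$

A *branch* is an index set $I$ with $\{1,\dots,l\}\subset I\subset\{1,\dots,q\}$. It defines the $(n+q)$-dimensional space

$$W=W_I=\{w\mid z_i=0\ \ \forall\, i\in I,\quad y_i=0\ \ \forall\, i\notin I\}.$$

Let $\ell_i(w)=y_i+z_i$. Then (1.1) holds if and only if, for some branch, the square system

$$E(\sigma,w)=(a,b),\quad w\in W,\tag{1.4}$$

holds together with $\ell_i(w)\ge0$ for all $i\in A$.

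## 2 Hölder Stability

Fix $d$ and a branch $I$. Put $B=c_x(0,0)$, $c''=c_{xx}(0,0)$, $H(y)=\Psi_x(0,0,y)$, and

$$\mathcal M_I=\{y\mid\Psi(0,0,y)=0,\ y_i=0\ \forall\, i\notin I\},\qquad Y=\{\eta\mid B^{\mathrm T}\eta=0,\ \eta_i=0\ \forall\, i\notin I\}.$$

Hölder solutions can occur for arbitrarily small $t$ only on branches with $\mathcal M_I\neq\emptyset$, and we consider only these. Then $\mathcal M_I$ is an affine space parallel to $Y$. Write $\hat y=(0,y,0)$, and let $W^0$ be the orthogonal complement of $\hat Y=\{\hat\eta\mid\eta\in Y\}$ in $W$.

The affine space $P=\mathcal M_I\times W^0$ is parallel to $V=Y\times W^0$. We write its points as $p=(y,v)$ with $v=(\xi,\theta,\zeta)$. For $\tau>0$, the mapping

$$w_\tau(p)=\hat y+\tau v$$

is an affine bijection of $P$ onto $W$. It magnifies all directions except those along the multiplier set. Below, $\tau=t^{1/2}$. Define the polynomial mappings

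$$g(p)=D(y)v=\big(H(y)\xi+B^{\mathrm T}\theta,\;\;B\xi+\zeta\big),\tag{2.1}$$

$$k(p)=\Big(\tfrac12\Psi_{xx}(0,0,y)[\xi,\xi]+(c''[\xi])^{\mathrm T}\theta+\Psi_\sigma(0,0,y)d,\;\;\tfrac12c''[\xi,\xi]+c_\sigma(0,0)d\Big).\tag{2.2}$$

Taylor's formula for $\Phi$, $c$ and $c_x$ gives

$$\mathcal E_{\tau,d'}(p):=\tau^{-2}E(\tau^2d',w_\tau(p))=\tau^{-1}g(p)+k(p)+\Delta_{\tau,d'}(p).\tag{2.3}$$

As $(\tau,d')\to(0,d)$, the remainder $\Delta_{\tau,d'}$ and its first derivative tend to zero uniformly on bounded sets. (Differentiation in the dual variables costs no smoothness, since $E$ is affine in them.) If $\Phi\in C^3$ and $c\in C^4$, then $\Delta_{\tau,d'}=O(\tau+\|d'-d\|)$. Under (1.3), system (1.4) becomes $\mathcal E_{\tau,d'}(p)=e'$, where $(d',e')=(d,e)+\rho(t)/t$.

Let $Z=\{p\in P\mid g(p)=0\}$. A point of $Z$ is determined by its *label* $(y,\xi)$, and is a polynomial function of it. The labels are exactly the pairs with $y\in\mathcal M_I$ and

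$$\xi\in Q_I(y)=\{\xi\in\ker B_I\mid H(y)\xi\in\operatorname{im}B_I^{\mathrm T}\},$$

where $B_I$ consists of the rows of $B$ indexed by $I$. In the terminology of [10], a multiplier $y\in\mathcal M_I$ is *critical* with respect to $I$ if $Q_I(y)\ne\{0\}$.

Let $\Pi$ be the orthogonal projector of $\mathbf R^q$ onto $Y$, and put

$$\kappa(p)=\Pi\big(\tfrac12c''[\xi,\xi]+c_\sigma(0,0)d\big).$$

Note that $g$ takes values in $\mathbf R^n\times Y^\perp$.

For $p\in Z$ and $u=(\eta,v_1)\in V$, define

$$\Theta(p,u)=g'(p)u+k(p),\qquad\text{where}\quad g'(p)u=D(y)v_1+\big((c''[\xi])^{\mathrm T}\eta,\,0\big).\tag{2.4}$$

Since $g$ is quadratic, (2.3) gives

$$\mathcal E_{\tau,d'}(p+\tau u)=\Theta(p,u)+\tfrac\tau2g''[u,u]+k(p+\tau u)-k(p)+\Delta_{\tau,d'}(p+\tau u).\tag{2.5}$$

A *formal solution* is a pair $(p,u)\in Z\times V$ with $\Theta(p,u)=e$. Equivalently, the arc

$$w_\tau(p+\tau u)=\hat y+\tau(v+\hat\eta)+\tau^2v_1\tag{2.6}$$

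satisfies (1.4) up to $o(\tau^2)$. The formal solution is *admissible* if, for every $i\in A$, the first nonzero term (if any) of the triple

$$\ell_i(\hat y),\quad\ell_i(v+\hat\eta),\quad\ell_i(v_1)\tag{2.7}$$

is positive. These are essentially the necessary conditions of [10, Theorem 3.1], written on one branch, with $y$ among the unknowns.

A formal solution $(\bar p,\bar u)$ is *regular along* a smooth manifold $\mathcal S\subset Z$ through $\bar p$ if the restriction of $\Theta$ to $\mathcal S\times V$ has a surjective derivative at $(\bar p,\bar u)$. Explicitly,

$$\operatorname{im}g'(\bar p)+\big(g''[\bar u]+k'(\bar p)\big)T_{\bar p}\mathcal S=\mathbf R^{n+q}.\tag{2.8}$$

It is *regular* if such an $\mathcal S$ exists. We always have $T_{\bar p}\mathcal S\subset\ker g'(\bar p)$, so counting dimensions in (2.8) shows that regularity forces $T_{\bar p}\mathcal S=\ker g'(\bar p)$.

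Given $\mathcal S$ and $i\in A$, let $L_i$ be the first of the three functions (2.7) that is not identically zero on $\mathcal S\times V$. It exists because $\ell_i\neq0$ on $W=\hat Y\oplus W^0$.

**Lemma 2.1** *Let $\tau_j\downarrow0$ and $(d^j,e^j)\to(d,e)$. Let $w^j=(x^j,y^j,z^j)=w_{\tau_j}(\tilde p^j)$ satisfy $E(\tau_j^2d^j,w^j)=\tau_j^2e^j$, and suppose that $(y^j,x^j/\tau_j)\to(y,\xi)$.*

*(a) The sequence $\tilde p^j$ converges to a point $p\in Z$ with label $(y,\xi)$. Moreover, $g(\tilde p^j)=O(\tau_j)$ and $\kappa(p)=\Pi\beta$.*

*(b) If $y^j-y=O(\tau_j)$, then $e\in k(p)+\operatorname{im}g'(p)$.*

*(c) Let $\mathcal S\subset Z$ be a smooth manifold through $p$ with $T_p\mathcal S=K:=\ker g'(p)$, and let $\bar u\in V$. Then $\tilde p^j=p^j+\tau_ju^j$ for large $j$, where $p^j\in\mathcal S$, $p^j\to p$, and $u^j\in\bar u+K^\perp$ is bounded. For each limit point $u$ of $u^j$, the pair $(p,u)$ is a formal solution.*

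**Proof.** (a) The equations give $y\in\mathcal M_I$, $z^j=O(\tau_j)$ and $B^{\mathrm T}(y^j-y)=O(\tau_j)$. Hence the component $v^j$ of $\tilde p^j$ is bounded, and the other component tends to $y$. By (2.3), $g(\tilde p^j)=O(\tau_j)$. Every limit point of $\tilde p^j$ thus lies in $Z$ and has label $(y,\xi)$, so there is only one. Applying $\Pi$ to the second component of (2.3) gives $\kappa(p)=\Pi\beta$.

(b) Here $\tilde p^j=(y+\tau_j\eta^j,v^j)$ with bounded $\eta^j\in Y$. Therefore

$$\tau_j^{-1}g(\tilde p^j)=D(y)(v^j/\tau_j)+\big((c''[\xi^j])^{\mathrm T}\eta^j,0\big)=g'(p)(\eta^j,v^j/\tau_j)+o(1).$$

By (2.3), the left-hand side tends to $e-k(p)$, and $\operatorname{im}g'(p)$ is closed.

(c) Addition maps a neighborhood of $(p,0)$ in $\mathcal S\times K^\perp$ diffeomorphically onto a neighborhood of $p$ in $P$. Hence $\tilde p^j-\tau_j\bar u=p^j+\nu^j$, where $p^j\to p$ in $\mathcal S$ and $\nu^j\to0$ in $K^\perp$. By (a),

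$$O(\tau_j)=g(p^j+\nu^j)=g'(p)\nu^j+o(\|\nu^j\|).$$

Since $g'(p)$ is injective on $K^\perp$, we get $\nu^j=O(\tau_j)$. Put $u^j=\bar u+\nu^j/\tau_j$ and pass to the limit in (2.5). ■

**Theorem 2.1** *Let $(\bar p,\bar u)$ be a formal solution with label $(\bar y,\bar\xi)$, regular along $\mathcal S$. There is $\varepsilon>0$ such that, for every $\rho(t)=o(t)$ and all small $t>0$, system (1.4) with parameters (1.3) has exactly one solution $w(t)$ satisfying*

$$\|(y(t),\,t^{-1/2}x(t))-(\bar y,\bar\xi)\|<\varepsilon.$$

*The Jacobian of (1.4) is nonsingular at $w(t)$, and*

$$x(t)=t^{1/2}\bar\xi+o(t^{1/2}),\qquad y(t)=y_0(t)+t^{1/2}(\bar\theta+\bar\eta)+o(t^{1/2}),$$

*where $y_0(t)\to\bar y$ is the first component of a point of $\mathcal S$.*

*If $L_i(\bar p,\bar u)>0$ for all $i\in A$, then $w(t)$ gives a strictly complementary solution of (1.1) with active set $I$. If $L_i(\bar p,\bar u)<0$ for some $i\in A$, it does not give a solution of (1.1).*

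*If $\Phi\in C^3$ and $c\in C^4$, then $\|(y(t),t^{-1/2}x(t))-(\bar y,\bar\xi)\|=O(t^{1/2}+\|\rho(t)\|/t)$.*

In the variables $p$, the problem is one of bifurcation from a manifold of zeros. We use the classical reduction for such problems, familiar from the continuation of periodic orbits; see, e.g., [13].

**Proof.** Let $K=\ker g'(\bar p)=T_{\bar p}\mathcal S$ and $\Sigma=\mathcal S\times(\bar u+K^\perp)$. This manifold has dimension $n+q$. By (2.8), the derivative of $\Theta|_\Sigma$ at $(\bar p,\bar u)$ is invertible. By (2.5), the mappings $(p,u)\mapsto\mathcal E_{\tau,d'}(p+\tau u)$ converge to $\Theta$ in $C^1$ near this point of $\Sigma$.

The contraction principle, applied in a chart, provides a fixed neighborhood of $(\bar p,\bar u)$ in $\Sigma$ with the following property. For all $(\tau,d',e')$ near $(0,d,e)$ with $\tau>0$, the equation $\mathcal E_{\tau,d'}(p+\tau u)=e'$ has exactly one solution $(p,u)$ there. The derivative at this solution is invertible, and the solution is Lipschitz in $e'$ uniformly in $(\tau,d')$. Its distance from $(\bar p,\bar u)$ is $O(\|\mathcal E_{\tau,d'}(\bar p+\tau\bar u)-e'\|)$.

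Define $w(t)$ by (2.6). The expansions and the rate follow at once, and nonsingularity of the Jacobian follows from the chain rule. If $L_i(\bar p,\bar u)\ne0$, then $\ell_i(w(t))$ has the same sign for small $t$, because the terms of (2.7) preceding $L_i$ vanish on $\mathcal S\times V$.

We prove uniqueness uniformly for $(\tau,d',e')$ near $(0,d,e)$. If it fails for every $\varepsilon$, there is a sequence as in Lemma 2.1, with limiting label $(\bar y,\bar\xi)$, none of whose members is the solution just constructed. Take $(p^j,u^j)\in\Sigma$ from Lemma 2.1(c). Every limit point $u$ of $u^j$ satisfies $g'(\bar p)(u-\bar u)=0$ and $u-\bar u\in K^\perp$. Thus $(p^j,u^j)\to(\bar p,\bar u)$, which contradicts local uniqueness in $\Sigma$. ■

**Remark 2.1** Let $\bar y$ be strictly complementary, $I=\{1,\dots,q\}$, and $\mathcal S=\{(y,v)\in Z\mid y=\bar y\}$. Let $E''$ be the second derivative of $E$ in $w\in W$ at the base solution. On $\mathcal S\times V$ we have

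$$\Theta=D(\bar y)v_1+\tfrac12E''[w^1,w^1]+\text{const},$$

where $w^1=v+\hat\eta$ ranges over $\ker D(\bar y)\subset W$. So (2.8) becomes

$$\operatorname{im}D(\bar y)+E''[w^1,\ker D(\bar y)]=\mathbf R^{n+q},\tag{2.9}$$

which is the hypothesis of [10, Theorem 3.4]. Here $y_0(t)=\bar y$ and $L_i=\bar y_i>0$. Taking $e=0$ recovers that theorem.

**Remark 2.2** Another choice of $\mathcal S$ gives a simple test. Suppose that

$$p\in Z,\qquad\kappa(p)=\Pi\beta,\qquad\ker g'(p)\cap\ker\kappa'(p)=\{0\}.\tag{2.10}$$

Then $(g,\kappa):P\to(\mathbf R^n\times Y^\perp)\times Y$ has an invertible derivative at $p$. Hence $Z$ is a manifold near $p$, $\operatorname{im}g'(p)=\mathbf R^n\times Y^\perp$, and $\kappa'(p)T_pZ=Y$. It follows that, for every $\alpha$, the point $p$ extends to a formal solution that is regular along $Z$ near $p$.

## 3 Generic Directions

We use the following facts from [5, Chapters 2 and 9].

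- A semialgebraic set has a finite partition into smooth semialgebraic manifolds, compatible with any finite family of semialgebraic subsets.
- The critical values of a polynomial mapping restricted to such a manifold form a semialgebraic set of smaller dimension than the target space.
- Closure preserves the dimension of a semialgebraic set, and a discrete semialgebraic set is finite.

Let $\mathcal T=\mathcal T(d,e)$ be the set of triples $(I,y,\xi)$ such that $(y,\xi)$ is the label of an admissible formal solution on the branch $I$. It is defined by polynomial relations whose coefficients are derivatives of the data at the base point.

**Theorem 3.1** *For every $d\in\mathbf R^s$ there is a closed semialgebraic set $\mathcal X\subset\mathbf R^{n+q}$ of dimension less than $n+q$ such that the following holds for every $e\notin\mathcal X$ and every $\rho(t)=o(t)$.*

*(i) Every formal solution is regular, and $\mathcal T$ is finite. In each triple of $\mathcal T$, the multiplier $y$ is critical with respect to $I$, unless $B_I$ has full row rank.*

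*(ii) For all small $t>0$, each $(I,y,\xi)\in\mathcal T$ generates a solution of (1.1), (1.3) with active set $I$ and*

$$x(t)=t^{1/2}\xi+o(t^{1/2}),\qquad y(t)\to y.$$

*These solutions are distinct and strictly complementary, and the Jacobian of (1.4) is nonsingular at them.*

*(iii) Suppose that $\Phi_x(0,0)$ is symmetric, as it is under (1.2). Then for every $R>0$ and all small $t>0$, each solution of (1.1), (1.3) with $\|x\|\le Rt^{1/2}$ and $\|y\|\le R$ is one of the solutions in (ii).*

Thus, in the symmetric case, the number of Hölder solutions is exactly $|\mathcal T|$, whatever $\rho$ and the higher derivatives of the data may be.

The use of Sard's theorem for generic nondegeneracy goes back to [15]; see [7] for the semialgebraic setting. Those results concern a generic parameter value. Here the base problem is arbitrary, and only the direction of approach is generic. The main difficulty is (iii), because a Hölder solution need not come from a formal solution (Example 4.3). The next lemma overcomes it. Its reciprocity identity (3.1) is a form of the known Lagrangian structure of Lagrange multipliers; cf. [1].

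**Lemma 3.1** *Let $\Phi_x(0,0)$ be symmetric. Let $\mathcal B\subset Z$ be a smooth manifold that contains, with each point $(y,v)$, all points of $Z$ having the same $y$. If $p\in\mathcal B$ and $\kappa'(p)T_p\mathcal B=Y$, then $T_p\mathcal B=\ker g'(p)$.*

**Proof.** A vector $u=(\eta,v_1)\in V$, with $v_1=(\xi_1,\theta_1,\zeta_1)$, belongs to $\ker g'(p)$ when

$$H(y)\xi_1+B^{\mathrm T}\theta_1+(c''[\xi])^{\mathrm T}\eta=0,\qquad B\xi_1+\zeta_1=0.$$

Let $\tilde u$ be another such vector, and multiply the first equation by $\tilde\xi_1$. We have $\langle\theta_1,B\tilde\xi_1\rangle=-\langle\theta_1,\tilde\zeta_1\rangle=0$, because $\theta_1$ and $\tilde\zeta_1$ have disjoint supports. Since $H(y)$ is symmetric,

$$\langle\eta,\kappa'(p)\tilde u\rangle=-\langle H(y)\xi_1,\tilde\xi_1\rangle=\langle\tilde\eta,\kappa'(p)u\rangle.\tag{3.1}$$

We must show that $u\in T_p\mathcal B$. After subtracting a vector of $T_p\mathcal B\subset\ker g'(p)$, we may assume that $\kappa'(p)u=0$. By (3.1), $\eta\in Y$ is orthogonal to $\kappa'(p)T_p\mathcal B=Y$, so $\eta=0$. Then $D(y)v_1=0$, and the whole line $p+\mathbf Ru$ lies in $\mathcal B$. ■

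**Proof of Theorem 3.1.** We first construct $\mathcal X$. On each branch, take two finite partitions of $Z$ into smooth semialgebraic manifolds.

The first consists of manifolds $\mathcal S$ on which each of the functions $\ell_i(\hat y)$ and $\ell_i(v)$, $i\in A$, has constant sign (positive, negative or zero). For the second, partition $\mathcal M_I$ into smooth semialgebraic manifolds $\mathcal N$ on which $D(y)|_{W^0}$ has constant rank. The sets $\mathcal B=\{(y,v)\in Z\mid y\in\mathcal N\}$ are then smooth vector bundles, and they partition $Z$.

Let $\mathcal X$ be the closure of the union, over all branches and all members of the partitions, of the following sets:

1. the critical values of $\Theta|_{\mathcal S\times V}$;
2. the sets $\Theta(\{(p,u)\in\mathcal S\times V\mid L_i(p,u)=0\})$, $i\in A$;
3. the set of $(\alpha,\beta)$ such that $\Pi\beta$ is a critical value of $\kappa|_{\mathcal B}$.

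The sets in items 1 and 3 have dimension less than $n+q$. For item 2, note that $L_i$ vanishes nowhere on $\mathcal S\times V$ except possibly in two cases.

- We have $\ell_i(\hat y)\equiv0$ on $\mathcal S$, and $\ell_i\ne0$ on $\hat Y$. Then $L_i=\ell_i(v)+\ell_i(\hat\eta)$.
- We have $\ell_i(\hat y)\equiv\ell_i(v)\equiv0$ on $\mathcal S$, and $\ell_i=0$ on $\hat Y$. Then $L_i=\ell_i(v_1)$, and $\ell_i\neq0$ on $W^0$.

In both cases $L_i$ is a nonconstant affine function of $u$. Its linear part vanishes on $T_p\mathcal S$, as one sees by differentiating $\ell_i(\hat y)\equiv0$ or $\ell_i(v)\equiv0$, respectively. So $\{L_i=0\}$ is a manifold of dimension $\dim\mathcal S+n+q-1$, and its tangent space at $(p,u)$ contains $\{0\}\times T_p\mathcal S$. The derivative of $\Theta$ vanishes on this subspace, because $T_p\mathcal S\subset\ker g'(p)$. Hence $\Theta$ has rank at most $n+q-1$ on $\{L_i=0\}$, and the image consists of critical values. This proves that $\dim\mathcal X<n+q$.

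Now fix $e\notin\mathcal X$. By item 1, each formal solution $(p,u)$ is regular along the manifold $\mathcal S$ containing $p$. By item 2, all the numbers $L_i(p,u)$ are nonzero, so admissibility means that they are all positive.

Theorem 2.1 therefore applies to every formal solution. By its uniqueness assertion, the resulting $w(t)$ depends, for small $t$, only on the branch and the label. For the same reason, the labels of formal solutions on a given branch are isolated. They form a semialgebraic set, so there are finitely many. The solutions generated by different triples of $\mathcal T$ have different active sets or different limits of $(y(t),t^{-1/2}x(t))$.

Every formal solution satisfies $\kappa(p)=\Pi\beta$. If $\xi=0$, then $\kappa'(p)=0$, and item 3 forces $Y=\{0\}$, that is, $B_I$ has full row rank. If $\xi\ne0$, then $y$ is critical. This proves (i) and (ii).

Suppose that (iii) fails. Then there are $t_j=\tau_j^2\downarrow0$ and solutions $w^j$, none listed in (ii), with $x^j/\tau_j$ and $y^j$ bounded. After passing to a subsequence, they lie on one branch and $(y^j,x^j/\tau_j)$ converges. Let $p$ be the point given by Lemma 2.1(a), and let $\mathcal B$ be the bundle containing it.

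Since $\kappa(p)=\Pi\beta$, item 3 gives $\kappa'(p)T_p\mathcal B=Y$. Lemma 3.1 gives $T_p\mathcal B=\ker g'(p)$, and Lemma 2.1(c), applied to $\mathcal B$, produces a formal solution $(p,u)$. By Theorem 2.1, $w^j$ is, for large $j$, the solution generated by $(p,u)$. As $w^j$ solves (1.1), no $L_i(p,u)$ is negative. Thus $(p,u)$ is admissible and $w^j$ is listed in (ii), a contradiction. ■

We now compare Theorem 3.1 with results at a fixed multiplier. The inequality $\dim Q_I(\bar y)\ge\operatorname{corank}B$ is known to be necessary for (2.9); see [10, (3.90)] and also [12]. Part (b) below uses standard estimates for minimizers; cf. [2] and [6, Chapter 4].

**Proposition 3.1** *Let (1.2) hold, $I=\{1,\dots,q\}$ and $r=q-\operatorname{rank}B$. Fix $d$.*

*(a) Let $r\ge2$, and replace $f$ by $f+\frac12\langle Mx,x\rangle$. For almost every symmetric $M$, each strictly complementary multiplier violates (2.9) for all $w^1$, and is a limit point of the multipliers of Hölder solutions only for a null set of vectors $e$.*

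*(b) Let $m=0$, and let $H(y^*)$ be positive definite on $\ker B$ for some $y^*\in\mathcal M$. Then $\mathcal T\neq\emptyset$ for almost every $e$ such that the system*

$$\xi\in\ker B,\qquad\Pi\big(\tfrac12c''[\xi,\xi]+c_\sigma(0,0)d\big)=\Pi\beta\tag{3.2}$$

*is solvable. This solvability is necessary for Hölder solutions to exist.*

**Proof.** (a) The space $Q_I(y)$ is the kernel of the symmetric form $H(y)$ restricted to $\ker B$. The forms with kernel of dimension at least $r$ constitute a set that is empty or has codimension $r(r+1)/2>r$. The space $\mathcal M_I$ has dimension $r$ and does not depend on $M$. Hence, for almost every $M$, we have $\dim Q_I(y)<r=\dim Y$ for all $y\in\mathcal M_I$.

Projecting (2.9) onto $Y$ gives $\Pi c''[\xi,Q_I(\bar y)]=Y$, which is therefore impossible. Next, solutions with multipliers near a strictly complementary $\bar y$ lie on the branch $I$. If $\bar y$ is a limit point as in the statement, Lemma 2.1(a) places $\Pi\beta$ in the image of $Q_I(\bar y)$ under a polynomial mapping. This image is null in $Y$.

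(b) Necessity follows from Lemma 2.1(a). By Sard's theorem, for almost every $\beta$ all solutions of (3.2) satisfy

$$\Pi c''[\xi,\ker B]=Y.\tag{3.3}$$

Take such a $\beta$, with (3.2) solvable and $e\notin\mathcal X$, and let $\rho=0$. The mappings

$$\ker B\times\mathbf R^n\ni(\xi,x')\mapsto\tau^{-2}c(\tau^2d,\tau\xi+\tau^2x')-\beta$$

converge in $C^1$ on bounded sets to $Bx'+\frac12c''[\xi,\xi]+c_\sigma(0,0)d-\beta$. Since $\operatorname{im}B=Y^\perp$, this limit has a zero with a surjective derivative. So the perturbed problem has feasible points of norm $O(\tau)$.

At feasible points in a small fixed closed ball, $c(0,x)=O(t)$ and $Bx=O(t+\|x\|^2)$. The objective there equals

$$f(0,0)+\tfrac12\langle H(y^*)x,x\rangle+o(\|x\|^2)+O(t).$$

Hence a minimizer $x(t)$ over the feasible part of the ball satisfies $x(t)=O(\tau)$. Along a sequence, $x(t)/\tau$ tends to a solution $\xi$ of (3.2).

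Along this sequence, $\|c_x(td,x(t))^{\mathrm T}\eta\|\ge\gamma\tau\|\eta\|$ for some $\gamma>0$, all $\eta\in\mathbf R^q$, and small $t$. Otherwise a limit of unit vectors $\eta$ would belong to $Y$ and be orthogonal to $c''[\xi,\ker B]$, contrary to (3.3). So $x(t)$ has a multiplier $y(t)$. It is bounded, because $c_x(td,x(t))^{\mathrm T}(y(t)-y^*)=O(\tau)$. Theorem 3.1(iii) now gives $\mathcal T\ne\emptyset$. ■

## 4 Strong Hölder Stability

We return to an arbitrary direction $(d,e)$ and to a strictly complementary $\bar y\in\mathcal M$, as in [10, Theorem 3.4]. Near $\bar y$, system (1.1) coincides with (1.4) for $I=\{1,\dots,q\}$. On this branch $z=0$, and we write $w=(x,y)$.

The following property is a rescaled analogue of Robinson's strong regularity [14]. Call $(\bar y,\bar\xi)$ *strongly Hölder stable* in the direction $(d,e)$ if there are an open neighborhood $U$ of $(\bar y,\bar\xi)$, an open ball $O$ centered at $e$, and $t_0>0$, such that:

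- for $0<t<t_0$ and $e'\in O$, system (1.1) with $(\sigma,a,b)=t(d,e')$ has exactly one solution with $\psi_t(e'):=(y,t^{-1/2}x)\in U$;
- the mappings $\psi_t$ have a common Lipschitz constant on $O$;
- $\psi_t(e)\to(\bar y,\bar\xi)$ as $t\downarrow0$.

**Theorem 4.1** *Let (1.2) hold, and let $\bar y\in\mathcal M$ be strictly complementary. For every $(d,e)$ and $\bar\xi$, the pair $(\bar y,\bar\xi)$ is strongly Hölder stable in the direction $(d,e)$ if and only if it is the label of a regular formal solution on the branch $I=\{1,\dots,q\}$.*

**Proof.** Sufficiency was established in the proof of Theorem 2.1. For necessity, shrink $U$, and then $O$ and $t_0$, so that $U$ is bounded and $y_i>0$ on $U$ for all $i\in A$.

We shall twice use the following fact: a differentiable mapping with a local Lipschitz right inverse has a surjective derivative at the points of that inverse. Indeed, a displacement of the value by $\delta$ orthogonally to the image of the derivative would otherwise give $\delta=o(\delta)$.

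*Step 1: the multipliers converge at the rate $t^{1/2}$.* By this fact, the Jacobian

$$J=\begin{pmatrix}\Psi_x&c_x^{\mathrm T}\\c_x&0\end{pmatrix}$$

is nonsingular at each of the solutions. The implicit function theorem and uniqueness in $U$ show that $w$ is $C^1$ in $(t,e')$, with $\partial w/\partial e'=tJ^{-1}$. By the Lipschitz bound, the $x$-rows of $J^{-1}$ are $O(\tau^{-1})$ and the $y$-rows are $O(\tau^{-2})$. Since $J$ is symmetric, the block of $J^{-1}$ that takes $a$ to $y$ is $O(\tau^{-1})$ as well.

Fix $e'=(\alpha',\beta')\in O$, and write $w(t)=(x,\,y_0+\tau\theta)$ as in Section 2. Lemma 2.1(a), applied along subsequences, shows that $\theta=O(1)$ and

$$Bx=O(\tau^2),\qquad H(y_0)x+\tau B^{\mathrm T}\theta=O(\tau^2).$$

Let $x^\perp=O(\tau^2)$ be the component of $x$ orthogonal to $\ker B$, and put $w'=\frac12(x+x^\perp,\,\tau\theta)$. At the solution, $\Psi_x=H(y_0)+O(\tau)$ and $c_x=B+c''[x]+O(\tau^2)$. Using also $c(td,x)=t\beta'$, we obtain

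$$Jw'=\big(O(\tau^2),\;Bx+\tfrac12c''[x,x]+O(\tau^3)\big)=\big(O(\tau^2),\;t(\beta'-c_\sigma(0,0)d)+O(\tau^3)\big).$$

Differentiating $E(td,w(t))=te'$ in $t$ shows that $J(t\dot w)$ also has this last form. Thus

$$J(t\dot w-w')=(O(\tau^2),O(\tau^3)).$$

The bounds on $J^{-1}$ give $t\dot y-\frac12\tau\theta=O(\tau)$, that is, $\dot y=O(t^{-1/2})$. Hence $y(t)$ has a limit, and differs from it by $O(\tau)$.

*Step 2: the limiting mapping.* By the Arzelà–Ascoli theorem, $\psi_{t_j}$ converges on $O$ for some $t_j\downarrow0$. By Lemma 2.1(a), the limit at $e'$ is the label of a point $p(e')\in Z$. The mapping $p(\cdot)$ is Lipschitz, and $\bar p=p(e)$ has label $(\bar y,\bar\xi)$. Put $\Gamma(p)=k(p)+\operatorname{im}g'(p)$. Step 1 and Lemma 2.1(b) give

$$e'\in\Gamma(p(e'))\quad\forall\,e'\in O.\tag{4.1}$$

Conversely, for every $p\in Z$ with label in $U$,

$$e'\in O\cap\Gamma(p)\ \Longrightarrow\ p(e')=p.\tag{4.2}$$

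To see this, let $e'=\Theta(p,u)$. By (2.5), $w_\tau(p+\tau u)$ solves the system with parameters $t(d,e'_t)$, where $e'_t\to e'$. By uniqueness in $U$, $\psi_t(e'_t)$ tends to the label of $p$. The common Lipschitz constant then gives (4.2).

*Step 3: regularity.* Choose $e^j\to e$ outside the set $\mathcal X$ of Theorem 3.1, and let $p^j=p(e^j)\to\bar p$. By (4.1), $p^j$ extends to a formal solution for $e^j$, and this solution is regular. So $Z$ contains a manifold through $p^j$ of dimension $\dim\ker g'(p^j)$.

We may assume that the subspaces $\operatorname{im}g'(p^j)$ have a common dimension and converge to a subspace $X$. Take a small $\nu\in X$, and $\nu^j\in\operatorname{im}g'(p^j)$ tending to $\nu$. By (4.1) and (4.2), $p(e^j+\nu^j)=p^j$ for large $j$, whence $p(e+\nu)=\bar p$. By (4.1), $\nu\in\operatorname{im}g'(\bar p)$. Thus $X\subset\operatorname{im}g'(\bar p)$, and

$$\dim\ker g'(p^j)\ge\dim\ker g'(\bar p).$$

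Let $\Pi_0$ be the orthogonal projector onto $\operatorname{im}g'(\bar p)$. A small connected neighborhood $\mathcal S$ of $\bar p$ in $\{p\mid\Pi_0g(p)=0\}$ is an analytic manifold of dimension $\dim\ker g'(\bar p)$, and it contains $Z$ near $\bar p$. By the preceding inequality, $g$ vanishes on a nonempty open subset of $\mathcal S$. By analyticity, $\mathcal S\subset Z$.

On $\mathcal S$, near $\bar p$, the rank of $g'$ cannot drop, by semicontinuity. It cannot rise either, since $T_p\mathcal S\subset\ker g'(p)$. So the pseudoinverse $g'(p)^+$ is smooth there, and

$$u(e')=g'(p(e'))^+\big(e'-k(p(e'))\big)$$

is Lipschitz near $e$. By (4.1), $e'\mapsto(p(e'),u(e'))$ is a Lipschitz right inverse of $\Theta|_{\mathcal S\times V}$. Hence $(\bar p,u(e))$ is a regular formal solution. ■

We end with examples, none of which involves the parameter $\sigma$. In the first, the multiplier moves with the direction.

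**Example 4.1** Let $n=l=2$, $m=0$, $f(x)=\frac12\|x\|^2$ and $F(x)=(\frac12(x_1^2-x_2^2),\,x_1x_2)$. Identify $\mathbf R^2$ with $\mathbf C$, and let $x^*$ be the conjugate of $x$. System (1.1) reads

$$x+yx^*=a,\qquad x^2/2=b.$$

Here $\mathcal M=\mathbf C$, and the critical multipliers form the unit circle. On it, $\dim Q_I(y)=1<2=\operatorname{corank}B$, so (2.9) never holds.

For every $\beta\ne0$ there are exactly two labels of formal solutions, $(-\beta/|\beta|,\,\pm\sqrt{2\beta})$, and both satisfy (2.10). They are therefore strongly Hölder stable. The exact solutions are

$$x=\pm\sqrt{2b},\qquad y=-b/|b|+a/x^*.$$

If $a=0$ and $b=t\beta\exp(\mathrm i\varphi(t))$ with $\varphi(t)\to0$, then $y(t)$ can converge arbitrarily slowly. So in Theorem 2.1 the point $y_0(t)$ cannot be replaced by $\bar y$, and the term $\|\rho(t)\|/t$ cannot be dropped.

**Example 4.2** Let $f(x)=x_1$ and $G(x)=(-x_1,\,(x_1-2)^2+x_2^2-4)$, as in [10, Example 3.4]. Take $I=\{1,2\}$, $\beta_2>4\beta_1$ and $\alpha_2\ne0$. The labels of formal solutions have $y=(1,0)$, which is not strictly complementary, and $\xi=(0,\pm\sqrt{\beta_2-4\beta_1})$. Both satisfy (2.10). We find $L_1=1$ and $L_2=\alpha_2/(2\xi_2)$. Theorem 2.1 thus selects the label with $\alpha_2\xi_2>0$, giving the solution found in [10] by direct computation.

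The last two examples show that the restrictions in Theorem 3.1 are needed.

**Example 4.3** Let $n=2$, $l=1$, $m=0$, $\Phi(x)=(x_2,0)$ and $F(x)=\frac12\|x\|^2$, so that $\Phi_x$ is not symmetric. Take $\beta>0$ and $\alpha_2\ne0$. A formal solution would have $\xi\ne0$, hence $y=0$ and $\xi_2=0$, and then $\alpha_2=0$. So $\mathcal T=\emptyset$.

However, for $\rho=0$, elimination of $x$ from (1.1) gives

$$2\beta y^4=t\big((\alpha_1y-\alpha_2)^2+\alpha_2^2y^2\big).$$

This equation has two roots $y\sim\pm(t\alpha_2^2/(2\beta))^{1/4}$, and the corresponding $x$ has norm $(2t\beta)^{1/2}$. Assertion (iii) thus fails on an open set of directions.

**Example 4.4** Let $n=1$. For $f(x)=x^3/3$ without constraints and $\alpha=0$, there is an admissible formal solution, but $\rho(t)=-t^2$ leaves no solution of (1.1). So $\mathcal X$ cannot be omitted.

For $f(x)=x^4/4$ without constraints and $\alpha\ne0$, the solution $x=(t\alpha)^{1/3}$ violates the bound on $x$ in (iii). For $f(x)=x$, $F(x)=x^2$, $G(x)=-x$ and $\beta_1>0$, the solution $x=(t\beta_1)^{1/2}$, $\mu=0$, $\lambda=(t\alpha-1)/(2x)$ violates the bound on $y$. Neither solution is listed in (ii), so neither bound can be removed.
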